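\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{A short proof of the quantum-to-classical\\ rate distortion theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Datta, Hsieh, Wilde and Winter for the quantum-to-classical rate distortion function of a finite-dimensional memoryless source, with a finite reconstruction alphabet and a symbol-wise distortion observable. The sender's measurement is the polar factor of a matrix built from a random codebook. Its analysis consists of one variance computation and the inequality $|1-\sqrt t|\le|1-t|$. The same method shows that a conditional mutual information is an achievable rate, without common randomness, when the receiver has quantum side information. We also recover the optimality of this rate among protocols that cause a negligible disturbance to the joint state of the side information and the reference.
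\end{abstract}

\section{Introduction}

Rate distortion theory asks how many bits are needed to describe a source when a given amount of error is acceptable. Shannon answered this question for memoryless classical sources \cite{Shannon}, and Barnum began its study for quantum sources \cite{Barnum}. Datta, Hsieh, Wilde and Winter \cite{DHWW} treated the case in which the source is quantum and the description is classical. A sender, Alice, measures many copies of a state and reports the outcome to a receiver, Bob, who outputs a sequence of letters. The sequence is scored against the purifying reference system by a distortion observable. Their main result \cite[Theorem~3]{DHWW} is that the optimal rate is the least mutual information $I(X;R)$ between outcome and reference, over all single-copy measurements that meet the distortion constraint.

The hard part of this theorem is achievability. It is easy to sample about $2^{nI(X;R)}$ rescaled elements of the product measurement, but the sampled operators do not add up to the identity. Ref.~\cite{DHWW} deals with this by invoking Winter's measurement compression theorem \cite{Winter,WHBH}. An earlier theorem of Winter and Massar \cite{WM} would also suffice. The proofs of these theorems trim the operators in several stages, and then use the operator Chernoff bound \cite{AW} to show that their sum is at most slightly larger than the identity. Atif, Sohail and Pradhan use the same construction for quantum-to-classical coding with a block error criterion \cite{ASP}.

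A second route is modelled on the classical likelihood encoder \cite{SCP}. One first proves a soft covering lemma, which says that the average state of a random codebook is close to the state of the reference. One then passes from close states to close purifications; see Refs.~\cite{BP,APW}, and Ref.~\cite{AJW} for a related approach through convex splitting. The covering lemma has been proved by a second-moment argument \cite{AP}, by complex interpolation \cite{CG}, and from an operator layer cake formula \cite{CGHHL}. The most elementary earlier proof that we know of is obtained by combining second-moment covering with Uhlmann's theorem. Besides typical projectors and a variance computation, it uses the gentle measurement lemma, a bound on the trace norm by a second moment, the relation between trace distance and fidelity, and Uhlmann's theorem itself.

In this paper, we keep the typical projectors and the variance computation and dispense with the other four steps. We place square roots of the sampled operators side by side in one matrix $K$ and take the polar decomposition $K=\sqrt T\,V$, where $T$ is the sum of the sampled operators. The blocks of $V$ define a measurement for \emph{every} codebook. On a state $\rho$, replacing $K$ by $V$ causes a squared error of exactly $\Tr\rho(I-\sqrt T)^2$. This is at most $\Tr\rho(I-T)^2$, whose expectation is the mean squared error of a sample average. The argument is given in full in Lemma~\ref{lem:encoder}.

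The individual ingredients have a history. Our trimmed operators are essentially those of the first two stages in Ref.~\cite{WM}. Polar normalization is the square-root measurement, and the scalar inequality, in the form $2\sqrt t\ge3t-t^2$, is the one with which Hausladen \textit{et al.}~\cite{HJSWW} and Holevo \cite{Holevo} analyzed decoders for quantum channels. Our contribution is to apply this device to the encoder, where it yields the measurement and its error bound at once. The converse is the usual entropy argument \cite{WM,DHWW}, which we include for completeness.

We also reprove Theorems~5 and~6 of Ref.~\cite{DHWW}, in which Bob has quantum side information. His measurement comes from a second polar decomposition. The resulting codes cause a negligible disturbance and use no common randomness, a combination left open in Ref.~\cite{DHWW}. Sohail, Atif and Pradhan \cite{SAP} have already reached the same rate without common randomness under a block error criterion, and our codebook is binned in the same way as theirs.

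Section~\ref{sec:def} collects the elementary facts that we need, and Section~\ref{sec:obs} recalls distortion observables. The main theorem is Theorem~\ref{thm:main} of Section~\ref{sec:qc}. Its extension to side information is Theorem~\ref{thm:qsi} of Section~\ref{sec:qsi}.

\section{Notations and definitions}
\label{sec:def}

As in Ref.~\cite{DHWW}, Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are binary. We write $\Pi_{\rho\ge a}$ for the projector onto the eigenspaces of $\rho$ with eigenvalue at least $a$, and similarly for other conditions. The trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$.

We regard a finite family of square matrices $F=(F_j)$ as a block row, so that $FF^\dag=\sum_jF_jF_j^\dag$ and $\|F\|_2^2=\sum_j\|F_j\|_2^2$. Writing $F_jF_j^\dag-G_jG_j^\dag=(F_j-G_j)F_j^\dag+G_j(F_j-G_j)^\dag$ and applying the Cauchy--Schwarz inequality gives
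\begin{equation}
\sum_j\|F_jF_j^\dag-G_jG_j^\dag\|_1\le2\|F-G\|_2\qquad\text{if }\|F\|_2=\|G\|_2=1. \label{eq:cs}
\end{equation}
By the singular value decomposition, every block row $K$, whatever its rank, has a \emph{polar decomposition} $K=\sqrt{KK^\dag}\,V$ with $VV^\dag=I$.

Let $\sigma$ be a state and let $P,Q$ be projectors, with $Q$ commuting with $\sigma$. Then
\begin{equation}
\|\sqrt\sigma-P\sqrt\sigma\,Q\|_2^2=1-\Tr P\sigma Q\le\Tr\sigma(I-P)+\Tr\sigma(I-Q). \label{eq:cut}
\end{equation}
The equality comes from expanding the square. The inequality holds because the middle expression equals $\Tr\sigma(I-P)+\Tr P\sigma(I-Q)$ and $\sigma(I-Q)\ge0$.

Let $\psi_{RA}$ be a pure state with marginals $\rho_R$ and $\rho_A$. A positive operator-valued measure (POVM) $\{\Lambda_l\}$ on $A$ leaves $R$ in the unnormalized states $\tau_l=\Tr_A\{(I\otimes\Lambda_l)\psi_{RA}\}$, which satisfy
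\begin{equation}
\tau_l\ge0,\qquad\sum_l\tau_l=\rho_R. \label{eq:steer}
\end{equation}
Conversely, every family satisfying (\ref{eq:steer}) arises from a POVM \cite{HJW}. Indeed, in Schmidt bases of the two supports we have $\tau_l=\sqrt{\rho_R}\,\Lambda_l^T\sqrt{\rho_R}$. One solves this for $\Lambda_l$ on the support of $\rho_A$, and adds the projector onto the kernel of $\rho_A$ to one of the elements.

Given an ensemble $\{p(x),\sigma_x\}$, put $\sigma_{x^n}=\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n}$ and $h=\sum_xp(x)H(\sigma_x)$, where $H$ is the von Neumann entropy. Draw $x^n$ from $p^n$ and measure $\sigma_{x^n}$ in a product eigenbasis. The logarithm of the eigenvalue found is a sum of $n$ i.i.d.\ variables with mean $-h$. Hence, for every $\delta>0$, the weak law of large numbers gives
\begin{equation}
\E\Tr\sigma_{x^n}\Pi_{\sigma_{x^n}<2^{-n(h+\delta)}}\to0,\qquad
\E\Tr\sigma_{x^n}\Pi_{\sigma_{x^n}>2^{-n(h-\delta)}}\to0. \label{eq:lln}
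\end{equation}
An ensemble with a single member $\rho$ gives the same statements for $\rho^{\otimes n}$, with $h=H(\rho)$.

For the converse of the main theorem we use three textbook properties of the entropy \cite{Wilde}: it is continuous, it is subadditive, and for states $\theta_l$ with probabilities $q_l$ it obeys
\begin{equation}
\sum_lq_lH(\theta_l)\le H\Bigl(\sum_lq_l\theta_l\Bigr)\le H(q)+\sum_lq_lH(\theta_l). \label{eq:mix}
\end{equation}
As usual, $H(R|X)=H(RX)-H(X)$, $I(X;R)=H(R)-H(R|X)$ and $I(X;R|B)=H(R|B)-H(R|BX)$.

\section{Distortion observables}
\label{sec:obs}

Let $\rho$ be the source state on $A$, let $\psi_{RA}$ be a purification of it, and let $\cX$ be the reconstruction alphabet. A \emph{quantum-to-classical distortion observable} \cite{DHWW} is an operator
\[
\Delta=\sum_{x\in\cX}\Delta_x\otimes\proj x_X,
\]
where the $\Delta_x\ge0$ act on $R$. They need not commute with one another or with $\rho_R$. We write $d_{\max}$ for the operator norm of $\Delta$. A POVM $\Lambda=\{\Lambda_x\}_{x\in\cX}$ on $A$ produces the state
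\begin{equation}
\sigma_{RX}=\sum_x\Tr_A\{(I\otimes\Lambda_x)\psi_{RA}\}\otimes\proj x=\sum_xp(x)\,\sigma_x\otimes\proj x, \label{eq:sigma}
\end{equation}
where $\{p(x),\sigma_x\}$ is an ensemble with average $\rho_R$. Its distortion is
\[
d(\rho,\Lambda)=\Tr\Delta\sigma_{RX}=\sum_xp(x)\Tr\Delta_x\sigma_x.
\]
Sequences are scored symbol by symbol: the observable on $R^n$ attached to $x^n$ is $\Delta_{x^n}=\frac1n\sum_{i=1}^n(\Delta_{x_i})_{R_i}$. Its norm is at most $d_{\max}$.

\section{Quantum-to-classical rate-distortion coding}
\label{sec:qc}

A code of block length $n$ and rate $r$ consists of a POVM on $A^n$ with at most $2^{nr}$ outcomes $l$, together with a codeword $x^n(l)\in\cX^n$ for each outcome. By (\ref{eq:steer}), we may specify the POVM through a decomposition $\rho_R^{\otimes n}=\sum_l\tau_l$ into positive operators. The average distortion of the code is
\[
\overline d=\sum_l\Tr\Delta_{x^n(l)}\tau_l.
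\]
Randomized decoding cannot help, since Bob may always output the best codeword for $l$. The pair $(r,D)$ is \emph{achievable} if some sequence of codes of rate $r$ has $\limsup_{n}\overline d\le D$. The rate distortion function $R^{qc}(D)$ is the infimum of such $r$.\footnote{Ref.~\cite{DHWW} writes a limit in place of the upper limit. The distortions of our codes converge, so both conventions are covered. An infimum or minimum over the empty set is $+\infty$.}

Alice would like outcome $l$ to occur with probability $1/L$, where $L$ is the number of codewords, and to leave the reference in the state $\sigma_{x^n(l)}$. These states need not average to $\rho_R^{\otimes n}$. The next lemma corrects their square roots so that (\ref{eq:steer}) holds exactly.

\begin{lemma}
\label{lem:encoder}
Let $\{p(x),\sigma_x\}$ be an ensemble with average $\rho$, let $a,b>0$, and set
\[
\varepsilon=\Tr\rho\,\Pi_{\rho<a}+\E\Tr\sigma_x\Pi_{\sigma_x>b}.
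\]
Draw $x(1),\dots,x(L)$ independently from $p$ and put $W_l=\sqrt{\sigma_{x(l)}/L}$. Then for each draw there are matrices $Z_1,\dots,Z_L$ with $\sum_lZ_lZ_l^\dag=\rho$, such that
\[
\E\|Z-W\|_2^2\le4\varepsilon+\frac{2b}{aL}.
\]
\end{lemma}

\begin{proof}
Let $P=\Pi_{\rho\ge a}$ and $Q_x=\Pi_{\sigma_x\le b}$. With the inverse taken on the support of $\rho$, define
\[
K_x=\rho^{-1/2}P\sqrt{\sigma_x}\,Q_x,\qquad\Gamma_x=K_xK_x^\dag,\qquad\Gamma=\E\,\Gamma_x.
\]
Since $\sigma_xQ_x\le bI$ and $\sigma_xQ_x\le\sigma_x$, we have $0\le\Gamma_x\le(b/a)I$ and $0\le\Gamma\le I$. Also $\Tr\rho\Gamma_x=\Tr P\sigma_xQ_x$, so (\ref{eq:cut}) shows that the block row $K=L^{-1/2}(K_{x(1)},\dots,K_{x(L)})$ satisfies
\begin{equation}
\E\|W-\sqrt\rho\,K\|_2^2=\Tr\rho(I-\Gamma)\le\varepsilon. \label{eq:one}
\end{equation}
Let $T=KK^\dag=\frac1L\sum_l\Gamma_{x(l)}$, take a polar decomposition $K=\sqrt T\,V$, and put $Z=\sqrt\rho\,V$. Then $ZZ^\dag=\rho$. Because $|1-\sqrt t|\le|1-t|$ for $t\ge0$,
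\begin{equation}
\|Z-\sqrt\rho\,K\|_2^2=\Tr\rho(I-\sqrt T)^2\le\Tr\rho(I-T)^2. \label{eq:two}
\end{equation}
Finally, $T$ is the average of $L$ independent copies of $\Gamma_x$, so
\begin{equation}
\E(I-T)^2=(I-\Gamma)^2+\frac{\E\,\Gamma_x^2-\Gamma^2}{L}\le(I-\Gamma)+\frac b{aL}\,I, \label{eq:three}
\end{equation}
where we used $0\le I-\Gamma\le I$ and $\E\,\Gamma_x^2\le(b/a)\Gamma\le(b/a)I$. Thus the mean of (\ref{eq:two}) is at most $\varepsilon+b/(aL)$. Combining this with (\ref{eq:one}) through $\|u+v\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$ proves the claim.
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{DHWW}}]
\label{thm:main}
Let $\rho$ be the state of a finite-dimensional memoryless source, let $\Delta$ be a quantum-to-classical distortion observable with finite alphabet $\cX$, and let $D\ge0$. Then
\begin{equation}
R^{qc}(D)=\min_{\Lambda\,:\,d(\rho,\Lambda)\le D}I(X;R)_\sigma, \label{eq:main}
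\end{equation}
where $\Lambda$ ranges over POVMs on $A$ with outcomes in $\cX$ and $\sigma$ is the state (\ref{eq:sigma}).
\end{theorem}

\begin{proof}
We begin with achievability. Fix $\Lambda$ with $d(\rho,\Lambda)\le D$, and let $r=I(X;R)_\sigma+3\delta$ with $\delta>0$. Apply Lemma~\ref{lem:encoder} to the ensemble $\{p^n(x^n),\sigma_{x^n}\}$, whose average is $\rho_R^{\otimes n}$, with
\[
a=2^{-n(H(R)_\sigma+\delta)},\qquad b=2^{-n(H(R|X)_\sigma-\delta)},\qquad L=\lfloor2^{nr}\rfloor.
\]
Then $\varepsilon\to0$ by (\ref{eq:lln}), and $b/(aL)\le2\cdot2^{-n\delta}$. Hence $\E\|Z-W\|_2\to0$.

The sampled codewords $x^n(l)$ and the operators $\tau_l=Z_lZ_l^\dag$ form a code of rate $r$. By (\ref{eq:cs}), its distortion $\overline d$ is within $2d_{\max}\|Z-W\|_2$ of
\begin{equation}
\sum_l\Tr\Delta_{x^n(l)}W_lW_l^\dag=\frac1{nL}\sum_{l,i}\Tr\Delta_{x_i(l)}\sigma_{x_i(l)}. \label{eq:ideal}
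\end{equation}
This is an average of $nL$ i.i.d.\ variables in $[0,d_{\max}]$ with mean $d(\rho,\Lambda)$. Therefore $\E|\overline d-d(\rho,\Lambda)|\to0$. Choosing for each $n$ a codebook that minimizes $|\overline d-d(\rho,\Lambda)|$ shows that $(r,D)$ is achievable.

For the converse, take any code of rate $r$. Write $\tau_l=q_l\theta_l$ with $\theta_l$ a state, let $\theta_{l,i}$ be the marginal of $\theta_l$ on $R_i$, and define
\[
\omega_{RX}=\frac1n\sum_{l,i}q_l\,\theta_{l,i}\otimes\proj{x_i(l)}.
\]
This state has $\omega_R=\rho_R$ and $\Tr\Delta\omega=\overline d$. Moreover,
\begin{align*}
nr\ge H(q)&\ge nH(\rho_R)-\sum_lq_lH(\theta_l)\\
&\ge nH(\rho_R)-\sum_{l,i}q_lH(\theta_{l,i})\\
&\ge nH(\rho_R)-nH(R|X)_\omega=nI(X;R)_\omega.
\end{align*}
The first line uses the number of outcomes and the upper bound in (\ref{eq:mix}). The second is subadditivity. The third is the lower bound in (\ref{eq:mix}), applied for each $x$ to the pairs $(l,i)$ with $x_i(l)=x$.

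If $(r,D)$ is achievable, let $\sigma$ be a limit point of these states $\omega$ as $n\to\infty$. It is classical on $X$ and satisfies $\sigma_R=\rho_R$, $\Tr\Delta\sigma\le D$ and $I(X;R)_\sigma\le r$. By (\ref{eq:steer}) it arises from a POVM on $A$, so $r$ is at least the right-hand side of (\ref{eq:main}). The minimum there is attained, when the constraint can be met, by compactness.
\end{proof}

\section{Quantum-to-classical rate-distortion coding with quantum side information}
\label{sec:qsi}

Suppose now that the source is a state $\rho_{AB}$ with purification $\psi_{RAB}$, and that Bob holds $B$. The operators $\Delta_x$ may act on all of $RB$. A POVM $\Lambda$ on $A$ defines an ensemble $\{p(x),\sigma_x\}$ on $RB$, a state $\sigma_{RBX}$ and a distortion $d(\rho,\Lambda)$, as in Section~\ref{sec:obs} with $RB$ in place of $R$.

In a protocol of rate $r$, Alice measures $A^n$ and sends one of at most $2^{nr}$ messages. Depending on the message, Bob applies an instrument to $B^n$, which returns a system $B^n$ and a sequence $X^n$. Both parties may use a shared random variable $S$, of any finite size, that is independent of the source. If $\omega$ is the final state, the \emph{distortion} and the \emph{disturbance} are\footnote{Thus $\Delta$ is evaluated on the system that Bob returns. Observables that act trivially on $B$ are a special case.}
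\[
\overline d=\frac1n\sum_i\Tr\Delta\,\omega_{R_iB_iX_i},\qquad\gamma=\|\omega_{R^nB^n}-\rho_{RB}^{\otimes n}\|_1.
\]
Let $R^{qc}_{qsi}(D)$ be the infimum of the rates at which $\limsup_n\overline d\le D$ is possible. Let $\widetilde R^{qc}_{qsi}(D)$ be the same infimum under the further requirement $\gamma\to0$.

Alice will reveal only part of her outcome, and Bob will find the rest by measuring $B^n$. The next lemma provides his measurement. It is the Gram matrix argument of Refs.~\cite{HJSWW,Holevo}, arranged so that it bounds the error and the disturbance together.

\begin{lemma}
\label{lem:decoder}
Let $\{p(x),\beta_x\}$ be an ensemble with average $\beta$, let $a,b>0$, and set
\[
\eta=\Tr\beta\,\Pi_{\beta>a}+\E\Tr\beta_x\Pi_{\beta_x<b}.
\]
Draw $x(1),\dots,x(M)$ independently from $p$. Then for each draw there are matrices $U_1,\dots,U_M$ with $\sum_kU_k^\dag U_k=I$, such that for every $m$,
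\[
\E\sum_k\bigl\|(U_k-\delta_{km}I)\sqrt{\beta_{x(m)}}\bigr\|_2^2\le4\eta+\frac{2(M-1)a}b.
\]
\end{lemma}

\begin{proof}
Let $P=\Pi_{\beta\le a}$ and $Q_k=\Pi_{\beta_{x(k)}\ge b}$, so that $P\beta P\le aI$ and $\Tr Q_k\le1/b$. Take a polar decomposition $K=\sqrt{KK^\dag}\,V$ of $K=(PQ_1,\dots,PQ_M)$, and put $U_k=V_k^\dag$. Then $\sum_kU_k^\dag U_k=VV^\dag=I$. Also $V^\dag K=\sqrt{K^\dag K}$, since the left side is positive and its square is $K^\dag K$.

Let $w=\sqrt{\beta_{x(m)}}$, and let $v$ be the block column with $w$ in position $m$ and zeros elsewhere. The sum to be bounded is the squared norm of
\[
V^\dag w-v=V^\dag(w-Kv)-(I-\sqrt{K^\dag K})v.
\]
The first term has squared norm $e=\|w-PwQ_m\|_2^2$, and $\E\,e\le\eta$ by (\ref{eq:cut}). By $|1-\sqrt t|\le|1-t|$, the second has squared norm at most
\[
\|(I-K^\dag K)v\|_2^2=\|w-Q_mPwQ_m\|_2^2+\sum_{k\ne m}\|Q_kPwQ_m\|_2^2.
\]
Splitting on the right along $I-Q_m$ and $Q_m$, we find
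\begin{align*}
\|w-Q_mPwQ_m\|_2^2&=\|w(I-Q_m)\|_2^2+\|Q_m(I-P)wQ_m\|_2^2\\
&\le\|w(I-Q_m)\|_2^2+\|(I-P)wQ_m\|_2^2=e.
\end{align*}
Each term with $k\ne m$ is at most $\Tr Q_kP\beta_{x(m)}P$. By independence, the mean of this quantity is $\E\Tr Q_kP\beta P\le a/b$. Altogether, $\E\|V^\dag w-v\|_2^2\le2\eta+2(\eta+(M-1)a/b)$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorems~5 and~6]{DHWW}}]
\label{thm:qsi}
Let $\rho_{AB}$ be the state of a finite-dimensional memoryless source, let $\Delta$ be a quantum-to-classical distortion observable on $RBX$ with finite alphabet $\cX$, and let $D\ge0$. Then
\[
R^{qc}_{qsi}(D)\le\widetilde R^{qc}_{qsi}(D)=\min_{\Lambda\,:\,d(\rho,\Lambda)\le D}I(X;R|B)_\sigma,
\]
where $\Lambda$ ranges over POVMs on $A$ with outcomes in $\cX$. The same holds if common randomness is not allowed.
\end{theorem}

\begin{proof}
The inequality is immediate from the definitions. We prove achievability without common randomness and the converse with it.

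Fix $\Lambda$ with $d(\rho,\Lambda)\le D$, and let $r=I(X;R|B)_\sigma+6\delta$ with $\delta>0$. Put
\[
L=\lfloor2^{nr}\rfloor,\qquad M=\lceil2^{n(I(X;B)_\sigma-3\delta)}\rceil,
\]
and draw codewords $x^n(l,m)$, for $l\le L$ and $m\le M$, independently from $p^n$. The chain rule gives $LM\ge\frac12\,2^{n(I(X;RB)_\sigma+3\delta)}$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:encoder} therefore supplies matrices $Z_{lm}$ on $R^nB^n$ with $ZZ^\dag=\rho_{RB}^{\otimes n}$ and $\E\|Z-W\|_2\to0$, where $W_{lm}=\sqrt{\sigma_{x^n(l,m)}/(LM)}$. Alice performs the POVM corresponding to the operators $Z_{lm}Z_{lm}^\dag$ and sends only $l$.

Let $\beta_x=\Tr_R\sigma_x$. For each $l$, apply Lemma~\ref{lem:decoder} to the ensemble $\{p^n(x^n),\beta_{x^n}\}$ and the codewords $x^n(l,1),\dots,x^n(l,M)$, with $a=2^{-n(H(B)_\sigma-\delta)}$ and $b=2^{-n(H(B|X)_\sigma+\delta)}$. Then $\eta\to0$ by (\ref{eq:lln}), and $(M-1)a/b\le2^{-n\delta}$. On receiving $l$, Bob measures $B^n$ with the resulting Kraus operators $U^{(l)}_k$ and outputs $x^n(l,k)$.

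The unnormalized state of $R^nB^n$ after outcomes $l,m,k$ is $F_{lmk}F_{lmk}^\dag$, where $F_{lmk}=(I\otimes U_k^{(l)})Z_{lm}$. We compare $F$ with the family $G_{lmk}=\delta_{km}W_{lm}$; both have norm one. Applying all of Bob's Kraus operators preserves the norm of a family, and $\|(I\otimes Y)\sqrt{\sigma_{x^n}}\|_2=\|Y\sqrt{\beta_{x^n}}\|_2$ for every $Y$ on $B^n$. The triangle inequality thus gives
\[
\|F-G\|_2\le\|Z-W\|_2+\Bigl(\frac1{LM}\sum_{l,m,k}\bigl\|(U_k^{(l)}-\delta_{km}I)\sqrt{\beta_{x^n(l,m)}}\bigr\|_2^2\Bigr)^{1/2},
\]
so $\E\|F-G\|_2\to0$. By (\ref{eq:cs}), $\overline d$ is within $2d_{\max}\|F-G\|_2$ of the average (\ref{eq:ideal}), now taken over all $LM$ codewords. Since $GG^\dag=WW^\dag$, (\ref{eq:cs}) also gives
\[
\gamma=\|FF^\dag-ZZ^\dag\|_1\le2\|F-G\|_2+2\|W-Z\|_2.
\]
Hence $\E\bigl(|\overline d-d(\rho,\Lambda)|+\gamma\bigr)\to0$. Choosing for each $n$ a codebook that minimizes this sum meets both requirements.

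For the converse, take any protocol of rate $r$, with message $J$ and final state $\omega$, and put $\overline\omega=\frac1n\sum_i\omega_{R_iB_iX_i}$. With the first line evaluated just before Bob acts,
\begin{align*}
nr\ge I(J;R^n|B^nS)&=nH(R|B)_\rho-H(R^n|B^nSJ)\\
&\ge nH(R|B)_\rho-H(R^n|B^nX^n)_\omega\\
&\ge nH(R|B)_\rho-\sum_iH(R_i|B_iX_i)_\omega\\
&\ge nH(R|B)_\rho-nH(R|BX)_{\overline\omega}.
\end{align*}
The first inequality holds because $J$ is classical and takes at most $2^{nr}$ values. The equality holds because Alice's measurement leaves $R^nB^n$ in the state $\rho_{RB}^{\otimes n}$, independent of $S$. The remaining steps use two standard consequences of strong subadditivity \cite{Wilde}: conditional entropy cannot decrease when a channel acts on the conditioning system, and it is concave in the state. The second line applies the former to Bob's operation, the third combines it with the chain rule, and the fourth is concavity.

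Now suppose that $\limsup_n\overline d\le D$ and $\gamma\to0$, and let $\sigma$ be a limit point of the states $\overline\omega$. It is classical on $X$ and satisfies $\Tr\Delta\sigma\le D$. Since $\|\overline\omega_{RB}-\rho_{RB}\|_1\le\gamma$, it also satisfies $\sigma_{RB}=\rho_{RB}$. By (\ref{eq:steer}), with $RB$ as the reference, $\sigma$ arises from a POVM on $A$. By continuity, $r\ge H(R|B)_\sigma-H(R|BX)_\sigma=I(X;R|B)_\sigma$.
\end{proof}

\section{Conclusions and discussions}

We have proved the three coding theorems of Ref.~\cite{DHWW} in their original finite-dimensional, memoryless setting, without appeal to any other coding theorem. The direct parts use only linear algebra and the weak law of large numbers. The simplification comes from asking less of the sampled operators. Their sum $T$ need not be bounded by a multiple of the identity close to one. It is enough that $\Tr\rho(I-T)^2$ be small, because the polar decomposition then turns them into a measurement at small cost. Since only second moments appear, both lemmas hold for pairwise independent codewords.

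We have not reproved the full measurement compression theorem, which also determines the common randomness needed for faithful simulation and is more than rate distortion coding requires. As in Ref.~\cite{DHWW}, the converse with side information relies on the disturbance condition. Without that condition, Theorem~\ref{thm:qsi} gives only an upper bound on $R^{qc}_{qsi}(D)$.

\end{document}
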